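\documentclass[sigconf,screen,nonacm]{acmart}
\usepackage{amsmath,bm,booktabs,enumitem}
\newcommand{\vs}{\bm{s}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scn}{\hat S_{\mathrm{CN}}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\title{Bounding the Error of Bloom Signatures by Counting Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bloom signature hashes a node neighborhood into $n$ bits, and two
signatures give an estimate of the number of common neighbors. Zhang,
Yin, Wei, Li and Shrivastava show that for neighborhoods of size at most
$m$ and $n\ge m^{3/2}$, the error is less than
$6\sqrt m+7\sqrt{2m\ln(2/\delta)}$ with probability at least $1-3\delta$.
Existing proofs apply martingale concentration to three statistics and
then carry the deviations through nested logarithms. We give a short
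proof that needs neither step. For every hash function, the error is at
most the number of collisions plus an explicit quadratic term, because
it splits into two parts that are both monotone in the hashed set. One
use of Markov's inequality then gives the theorem with its original
constants, for every $m$ and $\delta$. The same tail estimate yields a
corrected form of the companion theorem on neural networks.
\end{abstract}

\maketitle

\section{Introduction}
Many methods for link prediction score a pair of nodes by the overlap of
their neighborhoods. Exact overlaps are expensive on large graphs, so
Zhang et al.~\cite{zhang} store each neighborhood as a Bloom
filter~\cite{bloom} with a single hash function, called a Bloom
signature. Their main error bound~\cite[Theorem~3.2]{zhang} says that
two signatures determine the number of common neighbors up to
$O(\sqrt{m\ln(2/\delta)})$, where $m$ bounds the two degrees. Their
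estimates of cosine similarity and containment are built on this count.

The proof in~\cite{zhang} follows the analysis of BinSketch by Pratap,
Bera and Revanuru~\cite{binsketch}, which is the simplest earlier proof
of such a bound that we know. Both compute the means of the two signature
weights and of their inner product, prove concentration around these
means, and then show that the estimator is stable under the three
deviations. The stability step is a long calculation, and it is carried
out only for $m$ large enough and $\delta$ small enough.

The estimator is designed so that a logarithmic correction cancels the
loss caused by hash collisions, and the earlier proofs track this
cancellation. At the signature length in question there is no need to do
so. The loss and the correction are \emph{each} of order
$m^2/n\le\sqrt m$. Both also grow with the hashed set, so it suffices to
bound them on one set, the union of the two neighborhoods.

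This paper makes the following contributions:
\begin{itemize}[leftmargin=*]
\item A deterministic inequality reduces the estimation error to one
collision count (Lemma~\ref{lm:det}).
\item The intersection theorem of~\cite{zhang} follows with unchanged
constants (Theorem~\ref{thm:main}). The only probabilistic tool is
Markov's inequality. The proof also gives the sharper rate
$O(m^2/n+\ln(1/\delta))$.
\item The companion bound for neural
networks~\cite[Theorem~3.3]{zhang} cannot hold for all $n$. We prove it
as printed for $n\ge4m$, and prove a corrected bound for every $n$
(Theorem~\ref{thm:mlp}).
\end{itemize}

\section{Preliminaries and Related Work}
\paragraph{Notations}
Fix two nodes $u,v$ of a graph with node set $\cV=\{1,\dots,N\}$. Write
$A=\mathcal N(u)$ and $B=\mathcal N(v)$ for their neighborhoods, and put
$U=A\cup B$. Let $m\ge1$ be an integer with $|A|,|B|\le m$, and let
$\delta\in(0,1)$. The hash function $\cH:\cV\to[n]$, where $n\ge2$, has
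independent uniform values. The signature $\vs_u\in\{0,1\}^n$ is the
indicator vector of $\cH(A)$, and $\vs_v$ is that of $\cH(B)$. For
$T\subseteq\cV$, let $x_T=|\cH(T)|$ be the number of bits set by $T$.
Finally, $\rho=1-1/n$.

\paragraph{Intersection Estimator}
The estimator of~\cite{zhang} is
\begin{equation}\label{eq:est}
\Scn=\hat n_u+\hat n_v-
\frac{\ln\left(\rho^{\hat n_u}+\rho^{\hat n_v}
+\langle\vs_u,\vs_v\rangle/n-1\right)}{\ln\rho},
\end{equation}
where $\hat n_u=g(x_A)$, $\hat n_v=g(x_B)$ and
\[
g(x)=\frac{\ln(1-x/n)}{\ln\rho},\qquad 0\le x<n.
\]
The formula is undefined exactly when $x_U=n$, and in that case we set
$\Scn=0$. For $n\ge m^{3/2}$ this can happen only if $m\le4$. We write
$\Err=\big|\Scn-|A\cap B|\big|$.

\paragraph{Cardinality Estimation from Bit Arrays}
Estimating the size of a set from the fraction of zero bits is the linear
counting method of Whang, Vander-Zanden and Taylor~\cite{whang}. They also
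estimate intersections by taking the OR of two arrays and applying
inclusion--exclusion. The inner product form appears in the survey of
Broder and Mitzenmacher~\cite{broder}. The error bound closest to ours
is~\cite[Lemma~12]{binsketch}, which concerns Eq.~\eqref{eq:est} itself.
For other Bloom filter estimators of intersection size, Besta et
al.~\cite{probgraph} bound the mean squared error, and Clarkson, Ubaru and
Yang~\cite{clarkson} use a Bernstein-type version of McDiarmid's
inequality.

\paragraph{Collision Counting}
Charging the error of a sketch to its collisions is an established idea.
Kulkarni and Pratap~\cite[Section~3]{bcs} do this for the uncorrected
inner product of parity sketches, at length $m^2$ or more. Our tail bound
for collisions is the usual exponential moment argument. What we add is
Lemma~\ref{lm:det}, which makes these ideas apply to the nonlinear
estimator in Eq.~\eqref{eq:est}.

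\section{Collision Counting for Bloom Signatures}
\subsection{Split the Error into Monotone Parts}
We have $\rho^{\hat n_u}=1-x_A/n$, $\rho^{\hat n_v}=1-x_B/n$ and
$\langle\vs_u,\vs_v\rangle=x_A+x_B-x_U$. The logarithm in the numerator of
Eq.~\eqref{eq:est} is therefore $\ln(1-x_U/n)$, and the estimator takes
the inclusion--exclusion form
\begin{equation}\label{eq:ie}
\Scn=g(x_A)+g(x_B)-g(x_U).
\end{equation}
Each term can be written as $g(x_T)=|T|-\kappa(T)+\varphi(T)$, where
\[
\kappa(T)=|T|-x_T,\qquad \varphi(T)=g(x_T)-x_T.
\]
Here $\kappa(T)$ counts the elements lost to collisions, and $\varphi(T)$
is the correction added by the logarithm. Both are nondecreasing in $T$,
which gives the next lemma (proof in Appx.~\ref{appx:main}).

\begin{lemma}\label{lm:det}
For every map $\cH$ with $x_U<n$,
\[
\Err\le\kappa(U)+\frac{x_U^2}{2(n-x_U)}.
\]
\end{lemma}

\subsection{Recover Common Neighbors from One Tail Bound}
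Since $x_U\le2m$, only $\kappa(U)$ needs a probabilistic estimate. This
gives the main theorem (proof in Appx.~\ref{appx:main}).

\begin{theorem}[{\cite[Theorem 3.2]{zhang}}]\label{thm:main}
Let $n\ge m^{3/2}$. Outside an event of probability at most $3\delta$,
\[
\big||\mathcal N(u)\cap\mathcal N(v)|-\Scn\big|
<6\sqrt m+7\sqrt{2m\ln\frac2\delta}.
\]
\end{theorem}

The hypotheses are those used in~\cite{zhang}. The condition on $n$
appears there in the proof, as $n\ge cm^{3/2}$ with $c=1$. That proof also
uses independent hash values. The pairwise independence mentioned in the
notation of~\cite{zhang} is not enough (Appx.~\ref{appx:lim}). If the graph
is random, independent of $\cH$, and satisfies $|A|,|B|\le m$ only with
probability $1-\delta'$, then conditioning on it adds $\delta'$ to the
failure probability.

The same proof shows that for every $n\ge3m$, with probability at least
$1-\delta$,
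\begin{equation}\label{eq:sharp}
\Err\le\frac{10m^2}{n}+\min\Big\{2m,\ \ln\frac1\delta\Big\}.
\end{equation}
For fixed $\delta$, this is a constant once $n$ is of order $m^2$, whereas
the bound in~\cite{zhang} stays of order $\sqrt m$ for every $c$.

\paragraph{Proof Comparison}
Table~\ref{tab:cmp} lists the steps of the earlier proofs and what takes
their place.

\begin{table}[h]
\centering
\caption{Steps in the proofs of the intersection bound.}\label{tab:cmp}
\resizebox{\linewidth}{!}{
\begin{tabular}{lll}
\toprule
Step & In \cite{binsketch,zhang} & Here\\
\midrule
Exact means & weights, inner product & not needed\\
Random quantities controlled & three & one\\
Tail bounds & two Azuma--Hoeffding arguments & Markov, once\\
Treatment of logarithms & inversion, then perturbation & monotonicity\\
Range of $m,\delta$ & $m$ large, $\delta$ small & all\\
\bottomrule
\end{tabular}}
\end{table}

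\subsection{Recover Weighted Heuristics with a Neural Network}
This subsection is not needed for Theorem~\ref{thm:main}. Given weights
$d:\cV\to[0,d_{\max}]$, let $S(u,v)=\sum_{w\in A\cap B}d(w)$. Put
$\ell=\ln(1/\delta)$ and
\[
(M_1,M_2,M_3)=(|\cV\setminus U|,\ |A\setminus B|,\ |B\setminus A|).
\]
Theorem~3.3 of~\cite{zhang} asserts that a multilayer perceptron (MLP)
with input $(\vs_u,\vs_v)$ always outputs some $\hat S\ge S$ and, with
probability at least $1-3\delta$, satisfies
\begin{equation}\label{eq:printed}
\hat S-S\le d_{\max}\sum_{i=1}^3
\Big(M_i\pi_i+\sqrt{3M_i\pi_i\ell}\Big).
\end{equation}
Here $(\pi_1,\pi_2,\pi_3)=(p_up_v,p_v,p_u)$, $p_u=\rho^{|A|}$ and
$p_v=\rho^{|B|}$.

The number $p_u$ is described there as a false positive rate, but that
rate is $1-p_u$. With either reading, no network shared by all node pairs
satisfies the assertion in general (Appx.~\ref{appx:lim}). A valid bound
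comes from the false positive rates of the realized signatures,
\[
(q_1,q_2,q_3)=\big(\langle\vs_u,\vs_v\rangle/n,\ x_B/n,\ x_A/n\big).
\]
The network below is the one constructed in~\cite{zhang}, and only its
analysis changes (proof in Appx.~\ref{appx:mlp}).

\begin{theorem}\label{thm:mlp}
There is an MLP with one hidden ReLU layer of width $N$, depending only
on $\cH$ and $d$, whose output satisfies $\hat S\ge S$ for all node pairs.
For each pair, with probability at least $1-3\delta$,
\[
\hat S-S\le d_{\max}\sum_{i=1}^3
\Big(M_iq_i+\sqrt{2M_iq_i\ell}+\frac\ell2\Big).
\]
If $n\ge4m$, then Eq.~\eqref{eq:printed} also holds with probability at
least $1-3\delta$.
\end{theorem}

\section{Conclusion}
At length $n\ge m^{3/2}$, Bloom signatures estimate common neighbors
accurately because collisions are few and the correction for them is
small. Monotonicity reduces both facts to the union of the two
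neighborhoods, and one exponential moment bounds the collisions there.
This recovers the known theorem and improves its dependence on $n$ and
$\delta$.

\appendix
\section{Deferred Proofs}
\subsection{Error Bound for Common Neighbors}\label{appx:main}
\paragraph{Problem Setting}
Recall that $x_U\le|U|\le2m$, $\kappa(T)=|T|-x_T$ and
$\varphi(T)=g(x_T)-x_T$. Put $L=\ln(2/\delta)$.

\begin{proof}[Proof of Lemma~\ref{lm:det}]
Both $\kappa$ and $\varphi$ vanish on the empty set and are nondecreasing
on subsets of $U$. For $\kappa$, this is because a new element sets at
most one new bit. For $\varphi$, it is because $g$ is convex with $g(0)=0$
and $g(1)=1$, so that $g(j+1)-g(j)\ge1$ for $0\le j\le n-2$.

For $F\in\{\kappa,\varphi\}$ we thus have $0\le F(A),F(B)\le F(U)$, and so
\[
|F(A)+F(B)-F(U)|\le F(U).
\]
Substitute $g(x_T)=|T|-\kappa(T)+\varphi(T)$ in Eq.~\eqref{eq:ie}. Since
$|A|+|B|-|U|=|A\cap B|$, we obtain $\Err\le\kappa(U)+\varphi(U)$. Finally,
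$-\ln\rho\ge1/n$ gives
\[
g(x)-x\le n\sum_{j\ge2}\frac{(x/n)^j}{j}\le\frac{x^2}{2(n-x)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:tail}
Let $Y=I_1+\dots+I_k$ be a sum of indicators, and let $r_i$ be constants
with $\Pr(I_i=1\mid I_1,\dots,I_{i-1})\le r_i$. Put $\mu=\sum_ir_i$. Then
$Y\le2\mu+\ln(1/\delta)$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $t>0$. Given the earlier indicators, $(1+t)^{I_i}$ has mean at most
$1+tr_i\le e^{tr_i}$. Hence $\E(1+t)^Y\le e^{t\mu}$. By Markov's
inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:markov}
Y\ln(1+t)\le t\mu+\ln(1/\delta).
\end{equation}
Take $t=2$ and use $\ln3>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<1/3$. Then $6\sqrt{2L}>6\sqrt{2\ln6}>10$, so it
suffices to show $\Err\le16\sqrt m+\sqrt{2mL}$.

Hash the elements of $U$ one at a time. Then $\kappa(U)$ counts those that
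land on a bit already set, and the $i$-th does so with conditional
probability at most $(i-1)/n$. These bounds sum to at most $2m^2/n$. By
Lemma~\ref{lm:tail} and $\kappa(U)\le2m$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:coll}
\kappa(U)\le\frac{4m^2}{n}+\min\Big\{2m,\ \ln\frac1\delta\Big\}.
\end{equation}
As $\min\{a,b\}\le\sqrt{ab}$, the right side is at most
$4\sqrt m+\sqrt{2mL}$.

If $m\ge5$, then $n\ge\lceil m^{3/2}\rceil\ge2.4m$, so $n-x_U\ge n/6$. The
second term in Lemma~\ref{lm:det} is then at most $12m^2/n\le12\sqrt m$,
as required.

If $m\le4$, then $\Err\le2m^2\le16\sqrt m$ for every $\cH$. This is clear
when $x_U=n$. Otherwise Lemma~\ref{lm:det} gives $\Err\le2m-x_U+x_U^2/2$,
whose maximum over $0\le x_U\le2m$ is $2m^2$.
\end{proof}

The proof of the main theorem is now complete. The next two paragraphs
extend it to other signature lengths.

\paragraph{Dependence on the Length}
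If $n\ge3m$, the second term in Lemma~\ref{lm:det} is at most $6m^2/n$.
Eq.~\eqref{eq:coll} holds for every $n$, so Eq.~\eqref{eq:sharp} follows.
For $\delta<1/3$ we have $\sqrt L>4/3$, and Eq.~\eqref{eq:sharp} gives two
further earlier bounds.
\begin{itemize}[leftmargin=*]
\item If $m\ge20$ and $n\ge m\sqrt{mL/2}$, then $n\ge3m$ and
$\Err\le(10/L+1)\sqrt{2mL}<7\sqrt{2mL}$. This
is~\cite[Lemma~12]{binsketch}.
\item If $n\ge\max\{3m,cm^{3/2}\}$, then $4/c<6/c^2+1$ and $6<5\sqrt L$
give $\Err<6\sqrt m/c^2+(5/c+2\sqrt2)\sqrt{mL}$. This implies the bound
for general $c$ in the appendix of~\cite{zhang}, in this range of $n$.
\end{itemize}

\paragraph{Signatures of Linear Length}
The conclusion of Theorem~\ref{thm:main} holds for every $n\ge3m$ as well.
Here the cancellation does matter, and we use the concentration approach
of~\cite{binsketch}, shortened by Eq.~\eqref{eq:ie}. McDiarmid's
inequality~\cite{mcdiarmid} states that if a function $F$ of $k$
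independent variables changes by at most $1$ when any one variable changes,
then $\Pr(|F-\E F|\ge s)\le2e^{-2s^2/k}$. So, with probability at least
$1-3\delta$, we have $|x_T-\E x_T|\le\sqrt{mL}$ for $T=A,B,U$. Now
$\E x_T=n(1-\rho^{|T|})$, so $g(\E x_T)=|T|$. Also
$0\le g'(x)\le n/(n-x)\le3$ on $[0,2m]$. Eq.~\eqref{eq:ie} then gives
$\Err\le9\sqrt{mL}<7\sqrt{2mL}$.

\subsection{Approximation of Weighted Heuristics}\label{appx:mlp}
\begin{proof}[Proof of Theorem~\ref{thm:mlp}]
Take
\[
\hat S=\sum_{w\in\cV}d(w)\,
\mathrm{ReLU}\big(\vs_u[\cH(w)]+\vs_v[\cH(w)]-1\big).
\]
Unit $w$ outputs $1$ if $\cH(w)\in\cH(A)\cap\cH(B)$, and $0$ otherwise. All
units in $A\cap B$ are active, so
$0\le\hat S-S\le d_{\max}(Y_1+Y_2+Y_3)$, where $Y_1,Y_2,Y_3$ count the
active units in $\cV\setminus U$, $A\setminus B$ and $B\setminus A$.

Given the values of $\cH$ on $U$, on $B$ and on $A$ respectively, $Y_i$ is
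binomial with parameters $M_i$ and $q_i$. Put $\mu_i=M_iq_i$. If $\mu_i=0$,
then $Y_i=0$. Otherwise apply Eq.~\eqref{eq:markov} conditionally, with
$t=\sqrt{2\ell/\mu_i}$, and use $\ln(1+t)\ge2t/(2+t)$. With probability at
least $1-\delta$,
\[
Y_i\le(t\mu_i+\ell)\Big(\frac1t+\frac12\Big)
=\mu_i+\sqrt{2\mu_i\ell}+\frac\ell2.
\]
A union bound over $i$ proves the first inequality.

The last expression is at most $2\mu_i+\ell$, and $Y_i\le M_i$. Hence
$Y_i\le2M_iq_i+\sqrt{M_i\ell}$ on the same event. If $n\ge4m$, then
$q_i\le1/4$ and $\pi_i\ge(1-m/n)^2>1/2$. Thus $2q_i\le\pi_i$ and
$1\le3\pi_i$, which gives Eq.~\eqref{eq:printed}.
\end{proof}

\section{Limitations of the Guarantees}\label{appx:lim}
\paragraph{Saturated Signatures}
Some convention for $x_U=n$ is unavoidable. If $n=2$ and $A,B$ are
disjoint singletons, Eq.~\eqref{eq:est} contains $\ln0$ with probability
$1/2$. Any default value in $[0,m]$ works in our proof.

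\paragraph{Pairwise Independence}
Theorem~\ref{thm:main} can fail for a pairwise independent hash function.
Let $m$ be large, and let $u,v$ be the nodes of degree $m$ in $K_{2,m}$.
Choose a prime $n\in[m^{3/2},2m^{3/2}]$, identify $[n]$ with
$\mathbb Z_n$, and let $\cH(w)=\alpha w+\beta$ with $\alpha,\beta$
independent and uniform. With probability $1/n$ we have $\alpha=0$, and
then $\Scn=1$ and $\Err=m-1$. For $\delta=1/(4n)$ this probability exceeds
$3\delta$, while the asserted bound is $O(\sqrt{m\ln m})$.

\paragraph{The Unrestricted Network Bound}
A network chosen separately for each pair could simply output the constant
$S(u,v)$. So consider any predictor that is shared by all pairs, reads only
their signatures, and always satisfies $\hat S\ge S$. It may depend on the
graph and on $\cH$.

Take $d\equiv1$ and two disjoint cliques with $k+1$ nodes each. Let
$u\ne u'$ lie in the first and $v$ in the second. Whenever
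$\vs_{u'}=\vs_v$,
\[
\hat S(u,v)-S(u,v)=\hat S(u,u')\ge k-1.
\]
This contradicts Eq.~\eqref{eq:printed} under both readings of $p_u,p_v$.
\begin{itemize}[leftmargin=*]
\item For $p_u=p_v=\rho^k$, take $n=2$, $\delta=1/6$ and $k\to\infty$. Then
$\vs_{u'}=\vs_v=(1,1)$ with probability tending to $1$, while the right
side of Eq.~\eqref{eq:printed} tends to $0$.
\item For $p_u=p_v=1-\rho^k$, take $k=2$, $\delta=n^{-5}/4$ and
$n\to\infty$. Then $\cH$ is constant with probability $n^{-5}>3\delta$,
while the right side is $O(\sqrt{(\ln n)/n})$.
\end{itemize}

\end{document}
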